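# Lifted Splitting Sampler: Potential Splitting without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sampler for log-concave distributions on $\mathbb R^d$ whose potential is a sum of $n$ arbitrary convex functions of linear forms, each known only through its values. Without a warm start, it reaches total variation error $\varepsilon$ using $\tilde O(n\sqrt d)$ operations on single terms and $\tilde O(\sqrt d)$ preconditioner computations. Neither smoothness nor strong convexity is assumed. The Lipschitz constants and $1/\varepsilon$ enter only through logarithms. When the terms sit on the vertices and edges of a connected graph, the total expected time is $\tilde O(|E|\sqrt{|V|})$. This covers the Graph Trend Filtering posterior for every graph, observation and regularization strength.

## 1 Introduction

Posterior distributions often have potentials made of many simple convex terms. Salim, Kovalev and Richtárik [1] proposed to sample them by handling the terms one at a time, with their Stochastic Proximal Langevin Algorithm (SPLA). Their main example is trend filtering on a large graph [2], where one edge is cheap to process but the whole regularizer is not.

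The price of splitting is paid in iterations. In that example, the bound of [1] is quadratic in the number of edges, in the regularization strength and in the inverse Wasserstein accuracy. Optimization has no such price: on graphs, interior point methods achieve subquadratic time with only logarithmic dependence on conditioning and accuracy.

We show that a sampler working term by term can do the same. Our problem is
$$
\text{sample from }\ \mu^\star(x)\propto e^{-U(x)}\mathbf 1_{[-1,1]^d}(x),\qquad U(x)=\sum_{i=1}^n g_i(\langle a_i,x\rangle),\tag{1}
$$
where the $g_i$ are convex functions of one variable. The cube is a normalization: a larger box rescales the Lipschitz constants, which only appear inside logarithms. Problem (1) covers Bayesian logistic, quantile and hinge-loss regression, the generalized lasso, and Markov random fields with convex pairwise difference potentials.

## 2 Contributions

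⋄ **A splitting sampler with no condition number.** The *Lifted Splitting Sampler* (LSS) solves (1) with $\tilde O(n\sqrt d)$ operations on single terms (Theorem 1). This amounts to $\tilde O(\sqrt d)$ passes over the potential.

*Remarks.* The guarantees for subgradient and proximal samplers, including high-accuracy and accelerated ones, are polynomial in a Lipschitz constant or a condition number [1, 3–6]. General log-concave samplers avoid this after rounding, but their bounds are of order at least $d^2$ passes [7, 8]. Barrier samplers need an explicit self-concordant barrier. For polytopes they take, for example, $\tilde O(nd)$ steps [9] or $\tilde O(n^{1/3}d^{4/3})$ steps [10], each involving linear systems. See also [11, 12].

⋄ **Subquadratic time on graphs.** On a graph, each term operation costs logarithmic time. To our knowledge, no published sampler for the trend filtering posterior has a subquadratic guarantee on sparse graphs for all regularization strengths.

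| Target | Expected time | Result |
|---|---|---|
| Problem (1), dense $a_i$ | $\tilde O(nd^{1.88})$ | Corollary 2 |
| Any convex vertex and edge potentials | $\tilde O(n\sqrt d)$ | Corollary 3 |
| Graph Trend Filtering posterior | $\tilde O(\lvert E\rvert\sqrt{\lvert V\rvert})$ | Corollary 5 |

*Remarks.* The trend filtering posterior is also the restricted Gaussian oracle of graph total variation, which composite samplers such as [13] take as given. Hard constraints are allowed too (Corollary 4). In particular, a linear extension of a $d$-element poset given by $n\ge d$ relations can be sampled in time $\tilde O(n\sqrt d)$. The published bounds are $\tilde O(d^3)$ [14] and $\tilde O(d^2)$ [15].

⋄ **Two tools for black-box convex terms.** The first spreads part of the curvature of a convex function over all dyadic scales. The result plays the role of a logarithmic barrier and is computable from a few function values. The second gives each term two auxiliary coordinates, so that the friction caused by splitting is dominated by curvature. One coordinate is slow, and the other rarely has to be simulated.

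*Remarks.* Several ingredients are borrowed. Our dynamics is a local bouncy particle sampler [16, 17], simulated by thinning on time windows (compare [18]). The auxiliary coordinates are smooth versions of slice variables [19]. The spectral gap proof follows the Bochner identity approach of [20, 21]. Annealing a barrier comes from [11, 9], tuning one group of chains with another from ensemble samplers [22], and the tree data structure from [23].

## 3 Technical Preliminaries

### 3.1 Assumptions and cost model

We use exact real arithmetic, with elementary functions and uniform and Gaussian draws at unit cost. We take $n\ge d$, adding zero terms if needed, and $\varepsilon\in(0,1/2)$.

**Assumption 1.** We have $1\le\|a_i\|_1\le2$. Each $g_i:[-2,2]\to\mathbb R$ is convex and $L$-Lipschitz, where $L\ge2$, and is given by a value oracle.

Let $\Lambda=\lceil C_0\log(nL/\varepsilon)\rceil$, with $C_0$ a large absolute constant. The constants $c$, $C$ and $O(1)$ are absolute and do not depend on $C_0$. The notation $\tilde O$ hides powers of $\Lambda$. A quantity is *polynomial* if it is at most $(nL\Lambda)^C$, and *negligible* if it is at most $(nL\Lambda)^Ce^{-c\Lambda}$.

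Set $N=n+d$, and let $a_{n+1},\dots,a_N$ be the coordinate vectors.

**Assumption 2.** Given weights $w_1,\dots,w_N\ge0$, the last $d$ of them positive, a routine returns an invertible matrix $B$. With probability at least $1-e^{-\Lambda}$, the vectors $b_i=B^\top a_i$ satisfy
$$
\sum_i w_ib_ib_i^\top\succeq I,\qquad \sum_iw_i\|b_i\|^2\le d\Lambda^{O(1)}.\tag{2}
$$

Such a routine always exists: take $BB^\top=(\sum_i w_ia_ia_i^\top)^{-1}$. We count two kinds of operations.

- A *global operation* calls this routine and computes the norms $\|b_i\|$, multiplies a vector by $B^{\pm1}$, or stores or reads a whole vector.
- A *term operation* evaluates one $g_i$, computes $\langle b_i,y\rangle$ for a stored vector $y$, or adds a multiple of $b_i$ to $y$.

### 3.2 Log-concave measures

We use the following known facts.

**(F1)** [24] Let $\pi\propto e^{-V}$ on a convex set, with $V$ convex and $C^{1,1}$. If $f$ is locally Lipschitz and, almost everywhere, $\langle\nabla f,e\rangle^2\le\Gamma(x)\langle\nabla^2V e,e\rangle$ for all $e$, then $\operatorname{Var}_\pi f\le\mathbb E_\pi\Gamma$.

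**(F2)** [25] If $\pi\propto e^{-V}$ is log-concave on $\mathbb R^d$, then $\mathbb E_\pi\exp\big(|V-\mathbb E_\pi V|/(16\sqrt d)\big)\le2$.

**(F3)** [26] Two log-concave probability measures at total variation distance at most $1/2$ have Poincaré constants within an absolute factor of each other.

**(F4)** [7] Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ with maximum $1/s$, attained at $u^*$, satisfies $\mathbb P(|u-u^*|>rs)\le Ce^{-cr}$.

## 4 The LSS Algorithm and its Complexity

### 4.1 The algorithm

**Preparing the terms.** Let $P=32\Lambda ndL$, and replace the cube by the terms $g_i(u)=P(|u|-1)_+$ for $n<i\le N$.

Let $\eta=1/\lceil NP\rceil$. Interpolate each $g_i$ linearly on $\eta\mathbb Z\cap[-2,2]$, extend it affinely, and average over centered windows of length $\eta$. The result $\bar g_i$ is convex and keeps the Lipschitz bound of $g_i$. Its second derivative is polynomially bounded and supported in $[-2,2]$. Also $|\bar g_i-g_i|\le1/N$ on $[-2,2]$, and on all of $\mathbb R$ if $i>n$. Three values of $g_i$ determine $\bar g_i(u)$ and $\bar g_i'(u)$.

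**Spreading curvature.** We drop the index $i$. Let $k=\lceil\log_2(NP\Lambda^3)\rceil$ and $K=2k+1$, so that $K\le\Lambda$. Write $\mathsf m(J)=\int_J\bar g''$. Let $J$ range over the dyadic intervals of lengths $2^{-k},\dots,2^k$ with $\mathsf m(J)>0$.

Let $J^*$ be the interval of length $4|J|$ centered at the barycenter of $\bar g''\mathbf 1_J$. Let $\chi_J$ be the $C^1$ function that vanishes outside $J^*$ and satisfies
$$
\chi_J''=\frac{\mathsf m(J)}{4|J|}\mathbf 1_{J^*}-\bar g''\mathbf 1_J.
$$
It exists because the two densities have equal mass and barycenter. For $\tau>0$, define
$$
g^\tau=\bar g+\frac1K\sum_Jc_J\chi_J,\qquad c_J=\min\Big\{1,\frac{\tau}{\mathsf m(J)|J|}\Big\}.\tag{3}
$$

**The schedule.** A *phase* is a pair $(\beta,\tau)$. We associate with it
$$
G_i=\beta g_i^\tau,\qquad u_i=\langle a_i,x\rangle,\qquad V(x)=\sum_{i=1}^NG_i(u_i),\qquad\pi\propto e^{-V},\qquad\alpha=\beta\tau.
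$$
Start from $(1/P,\,Pd/N)$ and repeat the following. Set $\delta=1/(32\Lambda\sqrt{N\alpha})$ and replace $\tau$ by $(1-\delta)\tau$. Then, if $\beta<1$, replace $\beta$ by $\beta/(1-\delta)$. Each replacement gives a new phase.

Reduce $\delta$ when needed so that $\beta$ lands on $1$, and later so that $\tau$ lands on $1/(12N)$, where the schedule ends. Throughout,
$$
1/(12N)\le\alpha\le\theta^2,\qquad\text{where }\theta=\sqrt{d/N}.
$$

**Calibration.** Given $\Lambda$ pilot points, let $\hat u_i$ be the median and $\hat s_i$ the range of their values $u_i$. Define
$$
I_i=[\hat u_i-32\Lambda\hat s_i,\ \hat u_i+32\Lambda\hat s_i],\qquad h_i(u)=G_i(u)-G_i(\hat u_i)-G_i'(\hat u_i)(u-\hat u_i).
$$
Let $\Delta_i$ be the increment of $G_i'$ over $I_i$. Compute $B$ for the weights
$$
w_i=\Lambda^{-2}\min\{\Delta_i/|I_i|,\ \alpha/|I_i|^2\}.\tag{4}
$$
By bisection, find a closed interval $I_i^0\subseteq I_i$ containing $\hat u_i$ such that
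$$
|h_i'|\le2\theta/|I_i|\ \text{ on }I_i^0,\qquad |h_i'|\ge\theta/|I_i|\ \text{ on }I_i\setminus I_i^0.\tag{5}
$$
Let $h_{i,0}$ equal $h_i$ on $I_i^0$ and continue it by its tangents outside. Put $h_{i,1}=h_i-h_{i,0}$. Both functions are convex, with derivatives bounded in absolute value by $|h_i'|$.

**The lift.** Set $\nu_1=\Lambda^2/\sqrt\alpha$ and $\nu_0=\theta\nu_1$, and note that $\nu_0\ge1$. For $j=(i,\ell)$ with $\ell\in\{0,1\}$, write $h_j=h_{i,\ell}$ and $\nu_j=\nu_\ell$. With $x=By$ and $q=(y,z)\in\mathbb R^{d+2N}$, define
$$
\xi_j(q)=h_j(\langle b_i,y\rangle)-\nu_jz_j,\qquad\Psi(q)=\langle\gamma,q\rangle+\sum_je^{\xi_j(q)},
$$
where $\gamma=\big(\sum_iG_i'(\hat u_i)b_i,\ (\nu_j)_j\big)$.

The function $\Psi$ is convex. Let $\bar\pi\propto e^{-\Psi}$. Changing variables from $z$ to $\xi$ shows that, under $\bar\pi$, $x$ has law $\pi$ and the $e^{\xi_j}$ are independent standard exponentials, independent of $x$.

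**The move.** Let $\mathsf n_j=\nabla\xi_j/\|\nabla\xi_j\|$, which depends only on $y$, and let $\kappa_j=e^{\xi_j}\|\nabla\xi_j\|$. Give $q$ a velocity $v$, and write $v^{(j)}=\langle v,\mathsf n_j\rangle$. Between jumps, $\dot q=v$ and $\dot v=-\gamma$. Each index $j$ has three kinds of jumps.

- *Bounce*, at rate $\kappa_j(v^{(j)})_+$: change the sign of $v^{(j)}$.
- *Refresh*, at rate $\kappa_j$: redraw $v^{(j)}$ from $N(0,1)$.
- *Renewal*, at rate $\nu_j$: redraw $v^{(j)}$ from $N(0,1)$, and redraw $z_j$ from its conditional law under $\bar\pi$.

The kernel $Q$ leaves $x$ unchanged with probability $1/2$. Otherwise it draws $z$ from its conditional law and $v\sim N(0,I)$, runs the process for a time uniform in $[0,\Lambda]$, and returns the new $x$. Lemma 12 explains how to simulate $Q$.

> **Algorithm 1 (LSS).**
> 1. Draw two groups of $\Lambda$ independent points from the product law $\pi_{\rm init}\propto\exp(-\sum_{i>n}G_i(u_i))$ of the first phase.
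> 2. In each phase, calibrate with the second group and apply $Q$ independently, $\Lambda$ times, to each point of the first group. Then do the same with the groups exchanged.
> 3. With $V$ the final potential, accept each point independently with probability $\mathbf 1_{[-1,1]^d}(x)\,e^{V(x)-U(x)-2}$. Return the first accepted point.

The algorithm returns $0$ if a step is undefined, if no point is accepted, or if it exceeds $4W/\varepsilon$ term operations. Here $W=\Lambda^{O(1)}n\sqrt d$ is the bound from Appendix B.

### 4.2 Main theorem

**Theorem 1.** *Under Assumptions 1 and 2, the output of LSS is within total variation distance $\varepsilon$ of $\mu^\star$. LSS uses $\tilde O(\sqrt d)$ global operations. Its expected number of term operations and other arithmetic operations is $\tilde O(n\sqrt d)$.*

*Outline of the proof.* Each phase supplies a warm start for the next (Lemma 7). Curvature spreading and calibration give $\bar\pi$ a bounded Poincaré constant (Lemmas 6, 8 and 9). The lift then gives $Q$ a constant spectral gap (Lemma 11).

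One move costs $\tilde O(\sqrt{Nd/\alpha})$ term operations (Lemma 12). Doubling $\beta$ or halving $\alpha$ takes $\tilde O(\sqrt{N\alpha})$ phases. The product is $\tilde O(N\sqrt d)$ for every $\alpha$. Appendices A and B give the complete proof.

### 4.3 Link with interior point methods

Consider a kink, at a distance $r$ where its slope change exceeds $\tau/r$. Construction (3) creates curvature of order at least $\tau/(Kr^2)$ there, as a logarithmic barrier would. The first part of the schedule thus follows a central path, with barrier weight $d/N$ per term. The second part removes the barrier.

On graphs, our time bound has the same order as the Lee–Sidford bound for minimum cost flow [27]. Flows can now be computed in almost linear time [28], and we do not claim that our exponent is optimal.

### 4.4 Explicit running times

**Corollary 2 (Dense vectors).** *Suppose $d\times d$ matrices can be multiplied in time $O(d^\omega)$, with $\omega>2$. Under Assumption 1, problem (1) can be solved to total variation error $\varepsilon$ in expected time $\tilde O(nd^{\omega-1/2})$.*

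**Corollary 3 (Graphs).** *If moreover each $a_i$ is a coordinate vector or a difference of two coordinate vectors, the expected time is $\tilde O(n\sqrt d)$.*

**Corollary 4 (Constraints).** *Theorem 1 and both corollaries also hold for $\mu^\star$ conditioned on $\mathcal K=\{x\in[-1,1]^d:\langle a_i,x\rangle\le c_i\text{ for all }i\le n\}$, provided $\mathcal K$ contains a cube of half-side $\varrho$. The logarithms then include $1/\varrho$. No feasible point has to be known.*

## 5 Application to Trend Filtering on Graphs

Let $(V,E)$ be a connected graph and $Y\in\mathbb R^V$ an observation. The posterior studied in [1] is
$$
\pi(x\mid Y)\propto\exp\Big(-\frac{\|x-Y\|^2}{2\sigma^2}-\lambda\sum_{\{p,p'\}\in E}|x_p-x_{p'}|\Big).
$$
For Wasserstein error $\varepsilon\sigma$, Corollary 3 of [1] gives $\tilde O\big((|V|+\lambda^2\sigma^2|E|^2)/\varepsilon^2\big)$ iterations of SPLA. Each iteration updates all $|V|$ coordinates.

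**Corollary 5.** *For every connected graph, every $Y$ and all $\lambda,\sigma>0$, one can sample $\pi(\cdot\mid Y)$ to total variation error $\varepsilon$ in expected time*
$$
|E|\sqrt{|V|}\;\log^{O(1)}\!\big(|E|(2+\lambda\sigma)/\varepsilon\big).
$$

These are complexity bounds. The logarithmic factors are large, and we report no experiments. Terms depending on several linear forms at once, such as isotropic total variation, are not covered.

# Appendix

## A Lemmas Used in the Proof of the Main Theorem

**Lemma 6 (Curvature spreading).** *The function $g^\tau$ is convex, keeps the Lipschitz bound of $\bar g$, and has a polynomially bounded second derivative. Its value and derivative cost $O(K)$ oracle calls. Moreover:*

*(a) $|g^\tau-\bar g|\le12\tau$.*

*(b) For $0\le\delta<1$, almost everywhere, $|(g^{(1-\delta)\tau}-g^\tau)'|^2\le24\delta^2\tau\,(g^\tau)''$.*

*(c) For almost every $u$ with $|u|\le2^{k-1}$, and every interval $I\ni u$ with $|I|\ge2^{-k}$,*
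$$
(g^\tau)''(u)\ge\frac cK\min\Big\{\frac{\Delta}{|I|},\frac{\tau}{|I|^2}\Big\},
$$
*where $\Delta$ is the increment of $(g^\tau)'$ over $I$.*

*Proof.* Put
$$
\rho(u)=\frac1{4K}\sum_{J:\,u\in J^*}\min\Big\{\frac{\mathsf m(J)}{|J|},\frac\tau{|J|^2}\Big\}.
$$
Almost every point lies in at most $K$ intervals $J$, so $\rho\le(g^\tau)''\le\bar g''+\rho$. Thus $g^\tau$ is convex. It equals $\bar g$ outside a compact set, so it keeps the Lipschitz bound.

At each scale, a point lies in at most six intervals $J^*$. This gives $\rho\le\frac32\sup\bar g''$. It also bounds the evaluation cost, because $\chi_J(u)$ and $\chi_J'(u)$ are determined by $\bar g$ and $\bar g'$ at $u$ and at the endpoints of $J$.

We have $|\chi_J'|\le\mathsf m(J)$, hence $|\chi_J|\le2\mathsf m(J)|J|$. This proves (a).

Replacing $\tau$ by $(1-\delta)\tau$ changes $c_J$ by at most $\delta c_J$. Also $(c_J\mathsf m(J))^2\le\tau c_J\mathsf m(J)/|J|$. Cauchy–Schwarz over at most $6K$ terms bounds the left side of (b) by $24\delta^2\tau\rho$.

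For (c), let $M(r)=\mathsf m([u-r,u+r])$. We first show that
$$
\rho(u)\ge\frac1{24K}\min\{M(r)/r,\ \tau/r^2\}\qquad\text{for }r\ge2^{-k}.\tag{6}
$$
If $r\le2^k$, cover $[u-r,u+r]$ by at most three dyadic intervals that meet it and have a common length in $[r,2r)$. One of them has $\mathsf m(J)\ge M(r)/3$, and $u\in J^*$. This gives (6). For $r>2^k$ we have $M(r)=M(2^k)$, so (6) still holds.

Now bound $\int_I\rho$ by considering the intervals $J$ for which $J^*$ meets $I$.

- Those with $|J|\le|I|$ lie in $[u-4|I|,u+4|I|]$. Together they contribute at most $M(4|I|)$.
- Those with $|J|>|I|$ lie in $[u-4|J|,u+4|J|]$, so there are at most eight per scale. By (6) with $r=4|J|$, each contributes at most $96|I|\rho(u)$.

Therefore $\Delta\le2M(4|I|)+768K|I|\rho(u)$. If the last term is at least $\Delta/2$, then (c) follows. Otherwise $M(4|I|)\ge\Delta/4$, and (c) follows from (6). ∎

**Lemma 7 (The schedule).**

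*(a) Let $\pi,\pi'$ be consecutive laws in the schedule, with $\pi_{\rm init}$ placed first. Then $\pi$ is within negligible total variation distance of a law bounded by $4\pi'$.*

*(b) In every phase, $\mathbb E_\pi|x_p|\le C$ for each coordinate $p$.*

*(c) A point with the final law is accepted in Step 3 with probability at least $e^{-8}/2$. Given acceptance, its law is $\mu^\star$.*

*Proof.* (b) By Lemma 6(a), the conditional density of $x_p$ given the other coordinates is within an absolute factor of a density proportional to $\exp(-\beta P(|u|-1)_+-f(u))$, where $f$ is $2\beta nL$-Lipschitz. Since $\beta(P-2nL)\ge1/2$, we get $\mathbb P(|x_p|>1+r)\le Ce^{-r/2}$.

The same comparison with $f=0$ applies to $\pi_{\rm init}$. In particular, each of its coordinates can be drawn by rejection in $O(1)$ expected trials.

(a) Write $\pi'\propto e^{-h}\pi$. It suffices to find a constant $h_0$ such that
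$$
\mathbb E_\pi e^{\Lambda|h-h_0|}\le C.\tag{7}
$$
Indeed, on $\{|h-h_0|\le1\}$ we then have $\pi/\pi'=e^{h-h_0}\mathbb E_\pi e^{h_0-h}\le eC^{1/\Lambda}\le3$. The complement has probability at most $Ce^{-\Lambda}$, so conditioning $\pi$ on this set gives the required law.

For the initial step, $|h(x)-h(0)|\le2nL\|x\|_\infty/P\le\|x\|_1/(16\Lambda d)$. Jensen's inequality and the tail bound above give (7).

For a step in $\beta$, $h$ is $V$ times a factor at most $1/(16\Lambda\sqrt d)$. Then (7) follows from (F2).

For a step in $\tau$, $h$ is bounded. Lemma 6(b) and Cauchy–Schwarz give
$$
\langle\nabla h,e\rangle^2\le24N\alpha\delta^2\langle\nabla^2Ve,e\rangle\le\Lambda^{-2}\langle\nabla^2Ve,e\rangle.
$$
Let $E(r)=\mathbb E_\pi e^{r\Lambda(h-\mathbb Eh)}$. By (F1), $(1-r^2/4)E(r)\le E(r/2)^2$. Iterating gives $E(\pm1)\le\prod_{l\ge0}(1-4^{-l-1})^{-2^l}\le3$, which proves (7).

(c) In the final phase, $|V-U|\le2$ on the cube. Step 3 is therefore exact rejection sampling, and it accepts a point of the cube with probability at least $e^{-4}$.

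On all of $\mathbb R^d$, $V$ is within $2$ of $\tilde U=\sum_{i\le n}\bar g_i(u_i)+P\sum_p(|x_p|-1)_+$. If $f$ is $L'$-Lipschitz with $L'=2nL$, then
$$
\int_{|u|>1}e^{-f-P(|u|-1)}\le\frac{e^{-f(1)}+e^{-f(-1)}}{P-L'},\qquad\int_{-1}^1e^{-f}\ge\frac{e^{-f(1)}+e^{-f(-1)}}{2L'}.
$$
Under the law proportional to $e^{-\tilde U}$, each coordinate thus leaves $[-1,1]$ with probability at most $2L'/(P-L')\le1/(2d)$. So the cube has probability at least $e^{-4}/2$ under the final law. ∎

From now on we fix a phase. Let $e^{-\varphi_i}$ be the density of $u_i$ under $\pi$, with maximum $1/s_i$ attained at $u_i^*$. Put $p_i=\operatorname{Cov}_\pi(u_i,G_i'(u_i))$.

**Lemma 8 (Calibration).** *We have $1/(NP)\le s_i\le C$, $0\le p_i\le1$ and $\sum_ip_i=d$. Suppose the pilot points are independent with a common law bounded by $4\pi$. Then, outside a negligible event, (2) holds and for every $i$:*

*(a) $[u_i^*-\Lambda s_i,u_i^*+\Lambda s_i]\subseteq I_i$ and $|I_i|\le128\Lambda^2s_i$.*

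*(b) $\mathbb E_\pi|h_i'(u_i)|\le32p_i/s_i$.*

*(c) $\mathbb P_\pi(h_i(u_i)>65\Lambda)$ is negligible.*

*(d) $G_i''\ge w_i$ almost everywhere on $I_i$, $\|b_i\|$ is polynomial, and the bisection takes $O(\Lambda)$ steps.*

*Proof.* Integration by parts gives $\sum_ip_i=\mathbb E\langle x-\mathbb Ex,\nabla V\rangle=d$.

Drop the index $i$. By (F4), $\varphi-G$ is convex. Hence $0\le p\le\operatorname{Cov}(u,\varphi'(u))=1$.

Lemma 7(b) and (F4) give $s\le C$ and $|u^*|\le C$. The function $V$ is $2NP$-Lipschitz for the sup norm, and $\|a\|_1\ge1$, so $\varphi$ is $2NP$-Lipschitz. Unimodality gives $\mathbb E|\varphi'|=2/s$. Thus $s\ge1/(NP)$.

Let $F$ be the distribution function of $u$. Each of the following fails with negligible probability.

- All pilot values are within $\Lambda s$ of $u^*$, by (F4).
- $\hat s\ge s/16$, since an interval of length $s/8$ has pilot probability at most $1/2$.
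- $F(\hat u)\in[1/16,15/16]$, by Hoeffding's inequality, since each excluded tail has pilot probability at most $1/4$.

The first two statements give (a). The third gives
$$
\mathbb E|h'(u)|=\int_{-\infty}^{\hat u}G''F+\int_{\hat u}^\infty G''(1-F)\le16\int G''F(1-F).
$$
Since the density is at most $1/s$, we have $\mathbb E[u\mid u>r]-\mathbb E[u\mid u\le r]\ge s/2$ for every $r$. Consequently,
$$
p=\int G''(r)\operatorname{Cov}(u,\mathbf 1_{u>r})\,dr\ge\frac s2\int G''F(1-F).
$$
This proves (b).

On one side of $\hat u$ we have $|\varphi'|\ge|\varphi'(\hat u)|$, so $|\varphi'(\hat u)|\le32/s$. Convexity of $\varphi-G$ then gives
$$
h(u)\le\varphi(u)-\varphi(u^*)+32|u-\hat u|/s.
$$
Within $\Lambda s$ of $u^*$, the last term is at most $64\Lambda$. The part of this interval where $\varphi-\varphi(u^*)>\Lambda$ has probability at most $2\Lambda e^{-\Lambda}$. With (F4), this proves (c).

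By (a), $I\subseteq[-2^{k-1},2^{k-1}]$ and $|I|\ge2^{-k}$. Lemma 6(c) gives $G''\ge w$ on $I$, since $c/K\ge\Lambda^{-2}$.

For $i>n$, inequality (6) with $r=2^k$ bounds $G_i''$ below on $I_i$ by an inverse polynomial. Hence $1/w_i$ is polynomial. By (2), $\|B\|_F^2=\sum_{i>n}\|b_i\|^2$ is polynomial. The bisection bound follows from the polynomial upper bound on $G''$. ∎

We call a calibration *successful* when these conclusions hold, and assume it is successful in the remaining lemmas.

**Lemma 9 (Poincaré inequality).** *$\operatorname{Var}_{\bar\pi}f\le C\,\mathbb E_{\bar\pi}\|\nabla f\|^2$ for all smooth $f$.*

*Proof.* The set $\mathcal W=\{y:u_i\in I_i\text{ and }h_i(u_i)\le65\Lambda\text{ for all }i\}$ is convex and has probability at least $1/2$. By (F3), it suffices to prove the inequality conditionally on $y\in\mathcal W$.

We claim that, almost everywhere on $\mathcal W$,
$$
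h_j'(u_i)^2\le\nu_j^2G_i''(u_i)\qquad\text{for }j=(i,\ell).\tag{8}
$$
For $\ell=0$, use (4), (5) and $\alpha\le\theta$:
$$
(h_{i,0}')^2\le\min\Big\{\frac{4\theta^2}{|I_i|^2},\frac{2\theta\Delta_i}{|I_i|}\Big\}\le\frac{4\Lambda^2\theta^2}{\alpha}w_i\le\nu_0^2G_i''.
$$
For $\ell=1$, suppose $r=h_i'(u_i)>0$; the negative case is symmetric. Since $h_i$ is convex and nonnegative and $h_i(u_i)\le65\Lambda$, we have $h_i'(u_i-130\Lambda/r)\le r/2$. The interval between these two points has length at least $2^{-k}$, because $r\le2P$. Lemma 6(c) gives $G_i''(u_i)\ge c\alpha r^2/(K\Lambda^2)\ge r^2/\nu_1^2$. This proves (8).

The Hessian of $V(By)$ is $H=\sum_iG_i''b_ib_i^\top$. On $\mathcal W$ it satisfies $H\succeq I$, by (2) and Lemma 8(d).

Write $f$ as a function $\tilde f$ of the independent variables $(y,\xi)$. Then
$$
\nabla_y\tilde f=\nabla_yf+\sum_j\frac{h_j'}{\nu_j}(\partial_{z_j}f)\,b_i,\qquad|\partial_{\xi_j}\tilde f|\le|\partial_{z_j}f|.
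$$
By (8) and Cauchy–Schwarz, $\langle\nabla_y\tilde f,e\rangle^2\le3\|\nabla f\|^2\langle He,e\rangle$. Apply (F1) in $y$. Each $\xi_j$ has a fixed one-dimensional log-concave law, and so has an absolute Poincaré constant. Tensorization of the variance completes the proof. ∎

Let $\mu=\bar\pi\otimes N(0,I)$, and let $(\mathsf P_t)$ be the semigroup of the process. Let $\Pi_j$ average over the variable redrawn at a refresh, and $\Pi_j'$ over those redrawn at a renewal. Both are orthogonal projections in $L^2(\mu)$. Define
$$
\mathcal D(f)=\sum_j\mathbb E_\mu\big[\kappa_j(f-\Pi_jf)^2+\nu_j(f-\Pi_j'f)^2\big].
$$

**Lemma 10 (Invariance).** *Started from $\mu$, the process does not explode and is stationary. Its law is invariant under reversing time and negating velocities. Moreover, $\int_0^\infty\mathcal D(\mathsf P_t^*f)\,dt\le\|f\|^2/2$ for all $f\in L^2(\mu)$.*

*Proof.* Describe a path with finitely many jumps by its initial state, jump times, jump types and redrawn values. Its density is the product of four factors: the initial density $e^{-\mathcal H}$, where $\mathcal H=\Psi+\|v\|^2/2$ up to a constant; the rates at the jumps; the densities of the redrawn values; and $\exp(-\int\text{total rate})$.

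Reversal preserves Lebesgue measure on these descriptions, because flights, reflections and exchanges of old and new values preserve volume. It also preserves the rate at each jump, and the integrated refresh and renewal rates. The remaining factors balance as follows.

- Along a flight, $\dot{\mathcal H}=\sum_j\kappa_jv^{(j)}$. This is the total bounce rate of the path minus that of its reversal.
- A bounce preserves $\mathcal H$.
- At any other jump, the ratio of the new to the old value of $e^{-\mathcal H}$ equals the ratio of the corresponding redraw densities.

So a path and its reversal have equal density. For the process killed at explosion, this gives $\mu\mathsf P_t\le\mu$. The total rate is $\mu$-integrable, so the expected number of jumps in bounded time is finite. Hence there is no explosion, and $\mu\mathsf P_t=\mu$.

For $R>0$, the operator
$$
S_R=\sum_j\big[(\kappa_j\wedge R)(\Pi_j-I)+\nu_j(\Pi_j'-I)\big]
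$$
is bounded and self-adjoint. The generator of our process is $S_R$ plus the generator of the process with refresh rates $(\kappa_j-R)_+$ and no renewals. That process preserves $\mu$ by the same argument, so its generator and the adjoint are dissipative.

Therefore $\frac d{dt}\|\mathsf P_t^*f\|^2\le2\langle S_R\mathsf P_t^*f,\mathsf P_t^*f\rangle$ for $f$ in the domain of the adjoint generator. Integrate in time, extend by density, and let $R\to\infty$. ∎

**Lemma 11 (Spectral gap).** *The kernel $Q$ is reversible for $\pi$, positive semidefinite, and has spectral gap at least $1/48$.*

*Proof.* Reversibility follows from Lemma 10, and positivity from laziness. Let $f$ depend only on $x$, with mean zero and norm one. Put $f_t=\mathsf P_t^*f$.

Let $\mathcal A\psi=\operatorname{tr}\nabla^2\psi-\langle\nabla\Psi,\nabla\psi\rangle$. Take $\psi\in C_c^\infty(\mathbb R^{d+2N})$ and set $\phi=-\mathcal A\psi$. The key property of the lift is that $\|\nabla\xi_j\|\ge\nu_j\ge1$, which gives
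$$
\nabla^2\Psi\succeq\sum_je^{\xi_j}\nabla\xi_j\nabla\xi_j^\top\succeq\sum_j\kappa_j\mathsf n_j\mathsf n_j^\top.
$$
Bochner's identity reads $\|\phi\|^2=\mathbb E\|\nabla^2\psi\|_F^2+\mathbb E\langle\nabla^2\Psi\nabla\psi,\nabla\psi\rangle$. Hence
$$
\mathbb E\|\nabla^2\psi\|_F^2+\sum_j\mathbb E\,\kappa_j\langle\mathsf n_j,\nabla\psi\rangle^2\le\|\phi\|^2.\tag{9}
$$
Let $X=\langle v,\nabla\psi\rangle$. Then $\|X\|^2=\mathbb E\|\nabla\psi\|^2=\langle\psi,\phi\rangle$, so Lemma 9 gives $\|X\|\le C\|\phi\|$.

Applying the generator $\mathcal L$ of the process gives
$$
\mathcal LX=-\phi+Z-\sum_j\kappa_j\langle\mathsf n_j,\nabla\psi\rangle\zeta(v^{(j)})+\sum_j\nu_j(\Pi_j'-I)X,\tag{10}
$$
where $Z=v^\top\nabla^2\psi\,v-\operatorname{tr}\nabla^2\psi$ and $\zeta(r)=2r_+^2+r-1$. We pair each part of (10) with $f_t$.

*The first two terms.* We have $\mathbb E[Z\mid q]=0$ and $\|Z\|^2=2\mathbb E\|\nabla^2\psi\|_F^2$. By (9),
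$$
\langle f_t,-\phi+Z\rangle\le-\langle f,\phi\rangle+\sqrt3\,\|\phi\|\,\|f_t-f\|.
$$

*The third term.* The Gaussian mean of $\zeta$ is zero. In the $j$th summand we may therefore replace $f_t$ by $f_t-\Pi_jf_t$. Cauchy–Schwarz and (9) bound the pairing by $C\|\phi\|\mathcal D(f_t)^{1/2}$.

*The fourth term.* Let $\operatorname{Var}_j$ denote variance over $\xi_j$, summed over coordinates for vectors. Integrating out $v$ gives
$$
\|X-\Pi_j'X\|^2\le\mathbb E\langle\mathsf n_j,\nabla\psi\rangle^2+\mathbb E\operatorname{Var}_j(\nabla\psi).
$$
Since $\mathbb P(\xi_j\ge0)=1/e$, every function $r$ of $\xi_j$ satisfies $\mathbb Er^2\le C(\mathbb Ee^{\xi_j}r^2+\operatorname{Var}r)$. Also, the Poincaré inequality for $\xi_j$ gives $\mathbb E\operatorname{Var}_j(\nabla\psi)\le C\nu_j^{-2}\mathbb E\|\partial_{z_j}\nabla\psi\|^2$.

Using $\nu_je^{\xi_j}\le\kappa_j$, $\nu_j\ge1$ and (9), we obtain $\sum_j\nu_j\|X-\Pi_j'X\|^2\le C\|\phi\|^2$. So this pairing is also at most $C\|\phi\|\mathcal D(f_t)^{1/2}$.

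*Conclusion.* Both $X$ and $\mathcal LX$ have compact support in $q$ and polynomial growth in $v$. Since $\langle f,X\rangle=0$, Dynkin's formula gives $\langle f_\Lambda,X\rangle=\int_0^\Lambda\langle f_t,\mathcal LX\rangle\,dt$. The three bounds and Lemma 10 yield
$$
\Lambda\langle f,\phi\rangle\le\|\phi\|\Big(C+C\sqrt\Lambda+\sqrt3\int_0^\Lambda\|f_t-f\|\,dt\Big).\tag{11}
$$

The functions $\phi$ are dense among the mean-zero functions of $L^2(\bar\pi)$. Indeed, a function $r$ orthogonal to all of them lies in $H^1_{\rm loc}$ by elliptic regularity. It satisfies $\mathbb E\|\nabla(\chi r)\|^2=\mathbb E\,r^2\|\nabla\chi\|^2$ for smooth cutoffs $\chi$, so it is constant.

Let $\phi\to f$ in (11). For $\Lambda$ large, the time average of $\|f_t-f\|^2$ over $[0,\Lambda]$ is at least $1/12$. Finally, $\|f_t-f\|^2\le2-2\langle f,\mathsf P_tf\rangle$. Accounting for laziness gives $1-\langle f,Qf\rangle\ge1/48$. ∎

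**Lemma 12 (Cost of a move).** *Suppose the law of $x$ is bounded by $4\pi$. A move of $Q$ can be simulated with $O(1)$ global operations so that it agrees with the exact move outside a negligible event. On the complement of this event, the number of term operations is bounded by a random variable of mean $\tilde O(\sqrt{Nd/\alpha})$.*

*Proof.* At the cost of a factor four, we may assume that the process is stationary.

*Step 1: a good event.* We show that, outside a negligible event, the following hold for all indices and all $t\le\Lambda$:
$$
|\langle b_i,v_y\rangle|\le\Lambda\|b_i\|,\qquad|v_{z_j}|\le\Lambda,\qquad e^{\xi_j}\le\Lambda,\qquad|u_i-u_i^*|\le\Lambda s_i.\tag{12}
$$
Let $\mathcal G$ be the set of states satisfying (12) with $\Lambda/2$ in place of $\Lambda$. Its complement has negligible $\mu$-measure. The total jump rate has a polynomial second moment. By Cauchy–Schwarz, the expected number of jumps starting outside $\mathcal G$ is negligible. By time reversal, the same holds for jumps ending outside $\mathcal G$.

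So, with negligible exception, the state lies in $\mathcal G$ after every jump and at every point of a time grid of inverse polynomial mesh. The quantities $\|\gamma\|$, $\|b_i\|$, $\nu_j$, $\sup|h_j'|$ and $1/s_i$ are polynomial. For a fine enough mesh, the flights between these times cannot violate (12).

*Step 2: the simulation.* Store $y(t)=y^0+ty^1-t^2\gamma_y/2$, and store each $z_j$ likewise. A jump with index $(i,\ell)$ adds multiples of $b_i$ to $y^0$ and $y^1$ and updates one auxiliary coordinate. Computing its rate or performing it takes $\tilde O(1)$ term operations.

Let $[u]_i$ be the projection of $u$ onto $I_i$, and put
$$
R_i(u)=\nu_0+\|b_i\|\,|h_i'([u]_i)|+\nu_1\mathbf 1\{[u]_i\notin I_i^0\}.
$$
This function is nonincreasing to the left of $\hat u_i$ and nondecreasing to its right.

Each term is inspected at time zero. At an inspection of term $i$, choose the smallest $r\in\{2\nu_0,4\nu_0,\dots\}$ such that
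$$
\max_\pm R_i\big(u_i\pm\|b_i\|/r\big)\le r.\tag{13}
$$
Schedule the next inspection after time $1/(\Lambda r)$. Under (12), $u_i$ stays in $I_i$ and between the two points in (13) during this period.

If both points project into $I_i^0$, the index $(i,1)$ *sleeps* during the period. Otherwise it is awake, and $r\ge\nu_1$. The index $(i,0)$ is always awake.

For an awake index, (12) and (13) give $\|\nabla\xi_j\|\le r$ and $|\langle v,\nabla\xi_j\rangle|\le\Lambda r$. Its total jump rate is thus at most $3\Lambda^2r$. We simulate its jumps by thinning a Poisson process of that rate. One priority queue holds all inspections and proposals.

For a sleeping index, $h_j=h_j'=0$. The pair $(z_j,v_{z_j})$ then evolves autonomously and affects nothing else, so we postpone its simulation. When it wakes, draw the time elapsed since its last renewal, which is exponential with rate $\nu_1$.

If that renewal falls within the sleep, restart the pair from equilibrium at that time. Otherwise restart from the state stored when it fell asleep. In both cases, simulate bounces and refreshes up to the present by thinning at rate $3\Lambda^2\nu_1$.

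This simulation can be coupled with the exact process so that they agree whenever (12) holds. Since $r$ is polynomial, there are polynomially many inspections. Exponential and Poisson tail bounds show that, outside another negligible event, each inspection entails at most $\Lambda^4$ proposals, including those for waking. It remains to count inspections.

*Step 3: the number of inspections.* First suppose $\Delta_i|I_i|<\theta$. Then $I_i^0=I_i$, so $r\le2(\nu_0+\|b_i\|\Delta_i)$. By (4), $\Delta_i\le\Lambda\sqrt{w_i/\alpha}$.

Now suppose $\Delta_i|I_i|\ge\theta$. Then $w_i=\alpha/(\Lambda|I_i|)^2$, so $1/s_i\le128\Lambda^3\sqrt{w_i/\alpha}$. In a period with $r>2\nu_0$, the value $r/2$ failed (13). Throughout that period, $u_i$ therefore lies in
$$
A_r=\big\{u:\max_\pm R_i(u\pm3\|b_i\|/r)>r/2\big\}.
$$
Under (12), the number of such periods is at most $1+\Lambda r\int_0^\Lambda\mathbf 1\{u_i(t)\in A_r\}\,dt$.

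The set $\{R_i\le r/2\}$ is an interval, and the density of $u_i$ is at most $1/s_i$. Markov's inequality gives
$$
r\,\mathbb P(u_i\in A_r)\le2\,\mathbb ER_i(u_i)+6\|b_i\|/s_i.
$$
By (5), Lemma 8(a,b) and Markov's inequality again,
$$
\mathbb ER_i(u_i)\le\nu_0+32\|b_i\|/s_i+C\Lambda^2\nu_1p_i/\theta.
$$
There are $O(\Lambda)$ possible values of $r$. Combining the two cases, the number of inspections is bounded by a variable of mean at most
$$
\Lambda^{O(1)}\sum_{i=1}^N\Big(\nu_0+\|b_i\|\sqrt{w_i/\alpha}+\frac{\nu_1p_i}{\theta}\Big)\le\frac{\Lambda^{O(1)}}{\sqrt\alpha}\Big(N\theta+\sqrt{Nd}+\frac d\theta\Big).
$$
Here we used Cauchy–Schwarz, (2) and $\sum_ip_i=d$. All three terms in the last parenthesis equal $\sqrt{Nd}$. ∎

## B Proof of Theorem 1

We couple LSS with an ideal run in which, after every phase, the $2\Lambda$ points are independent and have exactly the law of that phase.

Consider a phase with law $\pi$. By Lemma 7(a), we may replace its input by independent points with a common law bounded by $4\pi$, changing them only with negligible probability.

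Condition on the second group and on the calibration it produces. By Lemma 8, the calibration is successful outside a negligible event. The points of the first group remain independent. Their laws stay bounded by $4\pi$ under $Q$, so Lemma 12 applies to every move.

By Lemma 11, after $\Lambda$ moves each law is within total variation distance $e^{-\Lambda/48}$ of $\pi$. We may therefore replace the first group by exact independent draws from $\pi$, independent of the second group, again with negligible probability of change. The same argument with the groups exchanged completes the phase.

While $\beta<1$, there are $O(\Lambda\sqrt d\log P)$ phases, and each has $\alpha\ge d/(2N)$. By Lemma 12, each costs $\tilde O(N)$ term operations.

Afterwards $\alpha$ is halved $O(\log(2d))$ times. One halving takes $O(\Lambda\sqrt{N\alpha})$ phases, each costing $\tilde O(\sqrt{Nd/\alpha})$. Calibration adds $\tilde O(N)$ term operations per phase.

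In total there are $\tilde O(\sqrt d)$ phases, each with $\tilde O(1)$ global operations. Let $\mathcal B$ be the union of all the negligible events. Outside $\mathcal B$, the number of term operations is bounded by a variable of mean at most $W=\Lambda^{O(1)}n\sqrt d$. Other arithmetic adds $\tilde O(1)$ per term operation.

By Lemma 7(c), the ideal run accepts a point except with negligible probability, and the first accepted point has law $\mu^\star$. Add the event of no acceptance to $\mathcal B$. As $\mathcal B$ is a union of polynomially many negligible events, a large $C_0$ ensures $\mathbb P(\mathcal B)\le\varepsilon/4$.

By Markov's inequality, the probability of reaching the cap $4W/\varepsilon$ outside $\mathcal B$ is at most $\varepsilon/4$. The total variation error is thus at most $\varepsilon/2$. The expected number of term operations is at most $W+(4W/\varepsilon)\,\mathbb P(\mathcal B)\le2W$. ∎

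## C Proof of Corollaries 2 and 3

Let $H=\sum_iw_ia_ia_i^\top$.

For Corollary 2, form $H$, compute $B$ with $BB^\top=H^{-1}$ by block Cholesky factorization, and list the $b_i$. This takes time $O(nd^{\omega-1})$. A term operation costs $O(d)$. Theorem 1 gives the claim.

For Corollary 3, add a root vertex whose value is fixed at zero. Each coordinate vector becomes an edge to the root, and $H$ is the Laplacian of a connected weighted graph with the root deleted.

Spectral sparsification [29] takes expected time $\tilde O(n)$. With probability at least $1-e^{-\Lambda}$, it gives a graph with $\tilde O(d)$ edges and weights $\tilde w$ whose matrix satisfies $H/4\preceq\tilde H\preceq H$.

The algorithm of [30] finds, in time $\tilde O(d)$, a spanning tree $T$ of this graph with polylogarithmic average stretch for the edge lengths $1/\tilde w_e$. Its matrix satisfies $H_T\preceq\tilde H$, and its total stretch equals $\operatorname{tr}(H_T^{-1}\tilde H)$.

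Index $y$ by the edges of $T$, and set
$$
(By)_p=\sum_{e\text{ on the path from the root to }p}y_e/\sqrt{\tilde w_e}.
$$
Then $BB^\top=H_T^{-1}$. Hence $B^\top HB\succeq I$ and $\operatorname{tr}(B^\top HB)\le4\operatorname{tr}(H_T^{-1}\tilde H)=\tilde O(d)$. This is (2).

Products with $B^{\pm1}$ take time $O(d)$, and $\|b_i\|^2$ is a tree distance. Store a vector $y$ through the numbers $c_e=\sqrt{\tilde w_e}\,y_e$. Adding a multiple of $b_i$ adds constants to $c_e$ along at most two root paths. The product $\langle b_i,y\rangle$ is a difference of two root-path sums of $c_e/\tilde w_e$. The data structure of [23] performs both operations in time $O(\log d)$.

Thus global operations cost $\tilde O(n)$ and term operations cost $\tilde O(1)$. ∎

## D Proof of Corollary 4

Let $x^\circ$ be the center of the inner cube. Let $\mathcal K_r$ be the set obtained by increasing every $c_i$ by $r$, and let $Z(r)=\int_{\mathcal K_r}e^{-U}$.

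The map $x\mapsto(\varrho x+rx^\circ)/(\varrho+r)$ sends $\mathcal K_r$ into $\mathcal K$. Its Jacobian is at least $e^{-dr/\varrho}$, and it changes $U$ by at most $4nLr/\varrho$. So $Z(r)\le Z(0)e^{Dr}$ with $D=5nL/\varrho$.

Add $L'(u-c_i)_+$ to each $g_i$, where $L'=2D/\varepsilon$. The new normalizing constant is at most
$$
\int_0^\infty L'e^{-L'r}Z(r)\,dr\le Z(0)/(1-\varepsilon/2).
$$
The potential is unchanged on $\mathcal K$, so the penalized law is within $\varepsilon/2$ of the constrained law. Apply Theorem 1 with error $\varepsilon/2$.

For a poset, take $U=0$ and one constraint $x_p\le x_{p'}$ per given relation. Then $\varrho=1/d$ is admissible, and sorting the coordinates of a uniform point gives a uniform linear extension. ∎

## E Proof of Corollary 5

Given the other coordinates, $x_p-Y_p$ has density proportional to $\exp(-u^2/(2\sigma^2)-f(u))$, with $f$ being $\lambda|E|$-Lipschitz. Beyond $|u|=\sigma^2\lambda|E|$, moving outward by $\sigma r$ multiplies this density by at most $e^{-r^2/2}$. Hence
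$$
\mathbb P(\|x-Y\|_\infty>R)\le\varepsilon/2\qquad\text{for }R=\sigma^2\lambda|E|+\sigma\sqrt{2\log(2|V|/\varepsilon)}.
$$
Substitute $x=Y+Rx'$ and restrict $x'$ to the unit cube. This gives problem (1) with one term per vertex and one per edge. Their Lipschitz constants are at most $\max\{2R^2/\sigma^2,\lambda R\}$. This quantity does not depend on $Y$, and it is polynomial in $|E|$, $\lambda\sigma$ and $\log(1/\varepsilon)$. Apply Corollary 3 with error $\varepsilon/2$. ∎
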